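\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\calA}{{\cal A}}
\newcommand{\calB}{{\cal B}}
\newcommand{\calE}{{\cal E}}
\newcommand{\calN}{{\cal N}}
\newcommand{\calU}{{\cal U}}
\newcommand{\calX}{{\cal X}}
\newcommand{\calY}{{\cal Y}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{On Sliding--Block Codes for Individual Arrays in Two or More Dimensions and Their Relation to Random--Field Magnets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study fixed--rate lossy codes for $d$--dimensional arrays whose decoder reads a window of radius $r$ around each site. For finite--alphabet memoryless sources, at rates that do not yield the minimum distortion, and for the quadratic Gaussian source, the least excess over the distortion--rate function is shown to be $\exp\{-\Theta(r^{4/3})\}$ for $d=2$ and $\exp\{-\Theta(r^d)\}$ for $d\ge3$.

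For the worst individual array over a finite alphabet, we find two regimes. Suppose that the least favorable source has full support and meets the same rate restriction. If its test channel gives all source letters the same conditional distortion, the above laws persist, and one random shift--invariant decoder attains them for all arrays simultaneously. Otherwise, under a rank condition, the excess is of order $r^{-d}$ up to a logarithmic factor, as it is for block codes.

\vspace{0.3cm}
\noindent{\bf Index Terms:} sliding--block codes, tree coding, individual sequences, covering radius, random--field Ising model, rate--distortion theory.
\end{abstract}

\section{Introduction}

Source codes with sequential decoders go back to the tree codes of Jelinek \cite{Jelinek69}, Gallager \cite{Gallager74}, and Davis and Hellman \cite{DH75}. Restricting the decoder to a finite window of the compressed stream gives trellis and sliding--block codes, which still approach the distortion--rate function as the window grows \cite{VO74},\cite{GNO75},\cite{Gray77}. Merhav \cite{Merhav08} identified the random tree code with a directed polymer in a random medium. He deduced that, under a symmetry condition, it attains the distortion--rate function almost surely for each individual source sequence. This raises two questions. How large a window does such a guarantee need? And is the symmetry a convenience of the proof, or does it affect what the best code can do?

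We answer these questions for images and arrays of higher dimension. A window of radius $r$ in $\mathbb{Z}^d$ accommodates a block code of length $r^d$, whose excess distortion is of order $r^{-d}\ln r$ \cite{ZYW97}. Block codes are used in this way for local decoding in \cite{MHMP13}. Sparse--graph codes also decode each symbol from a few compressed bits \cite{WMM10},\cite{MCW14}, but those bits are scattered over the whole file. For windows, we know of no earlier bound that decays faster than a power of $r$.

Let
\[
\alpha=4/3\quad\mbox{for }d=2,\qquad\qquad \alpha=d\quad\mbox{for }d\ge3 .
\]
Theorem 1 says that the optimal excess distortion is $\exp\{-\Theta(r^\alpha)\}$. It covers every finite--alphabet memoryless source, at rates that do not yield its minimum distortion, as well as the quadratic Gaussian source. No symmetry is needed there.

Theorem 2, our main result, concerns the worst individual array over a finite alphabet, that is, the covering radius of the code. It assumes that the least favorable source has full support and meets the same rate restriction. Under a symmetry condition that is implied by the one in \cite{Merhav08}, the law $\exp\{-\Theta(r^\alpha)\}$ remains valid, and one randomly drawn decoding table serves all arrays at once. If the condition fails, then, subject to a rank assumption, no decoder improves on block codes by more than a logarithmic factor. For binary images, for example, the excess is $\exp\{-\Theta(r^{4/3})\}$ when the two kinds of error have equal costs. It is at least of order $r^{-2}$ when the costs differ, however slightly.

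The physical model behind the exponents is the random--field Ising model. The reproduction of a region can draw on the bits stored inside it and on those in a layer of width $r$ around it. The layer acts as a surface tension, which must absorb the fluctuations of the information that the region demands. This is the competition analyzed by Imry and Ma \cite{IM75}, and $d=2$ is its critical dimension. The same exponents occur in minimax grid matching \cite{LS89},\cite{SY91}. We take the planar Gaussian estimate from Ding and Wirth \cite{DW23}, who trace it to Leighton and Shor and to Talagrand. What is added here are the coding theorems and their converses.

Section 2 fixes the notation and develops the probabilistic background. Section 3 states and proves the two theorems, and Section 4 lists what remains open.

\section{Notation Conventions and Background}
\subsection{Notation Conventions}

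The source and reproduction alphabets are $\calX$ and $\calY$, and $\rho:\calX\times\calY\to[0,\infty)$ is the distortion function. In the {\it finite case}, both alphabets are finite and the source distribution $P$ is positive on $\calX$. In the {\it Gaussian case}, $P$ is standard normal, $\calY=\mathbb{R}$ and $\rho(x,y)=(x-y)^2$. The distortion--rate function is $D(P,R)$, relative entropy is $\KL(\cdot\|\cdot)$, and rates are in nats. The symbols $c$ and $C$ denote positive constants that may change from line to line. They may depend on $P$, $\rho$, $R$ and $d$, but never on the size of a window or a box.

Let $\Lambda_N=\{1,\ldots,N\}^d$ and $B=\{-r,\ldots,r\}^d$, and write $S^+=S+B$ for a set $S$ of sites. When $N=ns$, we partition $\Lambda_N$ into cubes of side $s$, called {\it cells}, and index them by $z\in\Lambda_n$. For $A\subseteq\Lambda_n$, let $\partial A$ be the set of edges of $\mathbb{Z}^d$ with exactly one endpoint in $A$. Since $\partial A$ determines $A$, and at most $2dn^d$ edges meet $\Lambda_n$,
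\begin{equation}\label{contour}
\sum_{A\subseteq\Lambda_n}w^{|\partial A|}\le(1+w)^{2dn^d}\le e^{2dn^dw},\qquad w>0.
\end{equation}

\subsection{Background}

{\it Rate--distortion theory.} Fix $R>0$ and write $D=D(P,R)$. In the finite case we assume that
\begin{equation}\label{nontrivial}
D(P,R)>\bE\min_y\rho(X,y).
\end{equation}
Let $Q$ be an optimal output distribution and $\beta\in(0,\infty)$ its slope parameter. Define
\[
\zeta(x)=\bE_Qe^{-\beta\rho(x,Y)},\qquad
\imath(x,y)=-\beta\rho(x,y)-\ln\zeta(x),\qquad h=\imath-R.
\]
The optimality conditions \cite[Section 2.5]{Berger71} give
\begin{equation}\label{kkt}
\bE_Qe^{\imath(x,Y)}=1\ \mbox{ for all }x,\qquad
\bE_Pe^{\imath(X,y)}\le1\ \mbox{ for all }y.
\end{equation}
A letter $y$ is {\it tight} if it attains equality, and $Q$ is supported on tight letters. The test channel is $V(y|x)=Q(y)e^{\imath(x,y)}$. Under $\pi=P\times V$ we have $\bE_\pi\rho=D$ and $\bE_\pi h=0$, so that
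\begin{equation}\label{hform}
h(x,y)=-\beta[\rho(x,y)-D]-[\ln\zeta(x)-\bE_P\ln\zeta(X)].
\end{equation}
The backward channel is $W(x|y)=P(x)e^{\imath(x,y)}$. If $y$ is not tight, we assign the missing probability to an extra output symbol $*$.

In the Gaussian case, (\ref{kkt}) and (\ref{hform}) hold with $D=e^{-2R}$, $\beta=1/(2D)$ and $Q=N(0,1-D)$. All letters are tight, $W(\cdot|y)=N(y,D)$, and $h(x,y)=x^2/2-(x-y)^2/(2D)$.

\medskip\noindent
{\it Random fields.} For a real field $\xi$ on $\Lambda_n$, put $\xi(A)=\sum_{z\in A}\xi_z$ and define the norm
\[
\|\xi\|=\max_{\emptyset\ne A\subseteq\Lambda_n}\frac{|\xi(A)|}{|\partial A|}.
\]
It is the smallest coupling at which both uniform states of an Ising ferromagnet in the field $\xi$ are stable against the reversal of any domain. Let $\gamma$ denote a field of independent standard normal variables. For $d=2$,
\begin{equation}\label{dw}
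\bE\|\gamma\|\le C(\ln n)^{3/4}\quad(n\ge3),\qquad
\Pr\{\|\gamma\|\ge c(\ln n)^{3/4}\}\to1\quad(n\to\infty).
\end{equation}
Indeed, let $S_n$ be the maximum of $\gamma(A)/|\partial A|$ over the connected subsets of $[-n,n]^2$ that contain the origin. By \cite[Theorem 1.6]{DW23}, $\bE S_n$ lies between two constant multiples of $(\ln n)^{3/4}$ for $n\ge3$. Since $|\partial A|\ge4\sqrt{|A|}$, the function $S_n$ is $\frac14$--Lipschitz in $\gamma$ and has Gaussian concentration. The maximum defining $\|\gamma\|$ is attained on a connected set. So $\|\gamma\|$ is at most the maximum of $2n^2$ copies of $S_n$, and at least one copy of $S_{\lfloor(n-1)/2\rfloor}$. This gives (\ref{dw}).

We shall also use three standard tools.
\begin{itemize}
\item {\it Contraction and symmetrization} \cite[Theorem 4.4, Lemma 6.3]{LT91}. Let $\epsilon_i$ be independent fair signs, $w_i$ vectors in a normed space, and $|a_i|\le|b_i|$. Put $Z=\|\sum a_i\epsilon_iw_i\|$ and $Z'=\|\sum b_i\epsilon_iw_i\|$. Then $\bE Z\le\bE Z'$ and $\Pr\{Z>t\}\le2\Pr\{Z'>t\}$. For independent zero--mean $\xi_i$, independent of the signs, $\bE\|\sum\xi_iw_i\|\le2\bE\|\sum\epsilon_i\xi_iw_i\|$.
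\item {\it Tusn\'ady's coupling} (see \cite{CP04}). A sum $S$ of $k$ fair signs can be coupled with a standard normal $Z$ so that $|S-\sqrt kZ|\le2+Z^2/4$.
\item {\it Talagrand's inequality} \cite[Theorem 4.1.1]{Talagrand95}. Let $\calA,\calB$ be events in a product probability space. Suppose that each $\omega\in\calB$ has a set of $j$ coordinates such that every $\omega'\in\calA$ differs from $\omega$ in at least $t$ of them. Then $\Pr(\calA)\Pr(\calB)\le e^{-t^2/(4j)}$.
\end{itemize}

The next two lemmas transfer the Gaussian estimates to cell sums. In both, $\{h_v,\ v\in\Lambda_{ns}\}$ are independent, $H_z$ is their sum over the cell $z$, and $s$ is sufficiently large.

\begin{lemma}\label{upper}
Let $d\ge2$. Suppose that $\bE h_v=0$ and $\bE e^{th_v}\le e^{C_0t^2}$ for $|t|\le t_0$. For every $\eta>0$ there is $c=c(\eta,C_0,t_0,d)>0$ such that $\Pr\{\|H\|\le\eta s^d\}\ge\frac12$ whenever $3\le n\le\exp\{cs^\alpha\}$.
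\end{lemma}

\noindent{\it Proof.}
Let $d\ge3$, and let $G$ be the Green function of $\mathbb{Z}^d$, normalized by $\sum_{z'\sim z}[G(z)-G(z')]=1\{z=0\}$. Its squared increments over all edges sum to $G(0)<\infty$. With $\phi(z)=\sum_{z''\in\Lambda_n}G(z-z'')H_{z''}$, we have
\[
H(A)=\sum_{z\in A,\ z'\notin A,\ z\sim z'}[\phi(z)-\phi(z')].
\]
Each bracket has the form $\sum_va_vh_v$, with $\max a_v^2\le G(0)$ and $\sum a_v^2\le G(0)s^d$. By the Chernoff bound, its modulus exceeds $\eta s^d$ with probability at most $2e^{-c's^d}$. A union bound over $2dn^d$ edges settles this case.

Let $d=2$ and $\xi=H/s$. The Chernoff bound gives $\Pr\{|\xi_z|>t\}\le2e^{-c'\min(t^2,ts)}$. Hence $|\xi_z|1\{|\xi_z|\le s\}$ is stochastically dominated by $C(1+|\gamma_z|)$, and $\bE|\xi_z|1\{|\xi_z|>s\}\le Cse^{-c's^2}$. By Jensen's inequality, a field $\epsilon$ of fair signs satisfies $\bE\|\epsilon\|\le\sqrt{\pi/2}\,\bE\|\gamma\|$. Symmetrization, contraction and (\ref{dw}) now give
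\[
\bE\|\xi\|\le C(\ln n)^{3/4}+Cn^2se^{-c's^2}\le\eta s/2
\]
for small $c$. Markov's inequality completes the proof. $\Box$

\begin{lemma}\label{lower}
Let $h_v'$ be independent copies of the $h_v$, and let $a,\theta>0$. Suppose that every cell has at least $\theta s^d$ sites with $\Pr\{|h_v-h_v'|\ge a\}\ge a$. Then, with constants that depend only on $a$ and $\theta$, for all $t>0$,
\[
\Pr\{\|H\|>t\}\ge\tfrac18\Pr\{\|\gamma\|>Cts^{-d/2}\}-n^de^{-cs^d}.
\]
\end{lemma}

\noindent{\it Proof.}
First, $2\Pr\{\|H\|>t\}\ge\Pr\{\|H-H'\|>2t\}$. Let $k$ be the largest odd integer not exceeding $a\theta s^d/2$. Except with probability $n^de^{-cs^d}$, every cell has $k$ sites with $|h_v-h_v'|\ge a$. Given such magnitudes, the signs are independent and fair. By contraction, the conditional probability of $\|H-H'\|>2t$ is at least $\frac12\Pr\{a\|S\|>2t\}$, where the $S_z$ are independent sums of $k$ fair signs.

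Apply Tusn\'ady's coupling in each cell. If $|\gamma_z|\le\sqrt k$, then $3|S_z|\ge|S_z|+2\ge\frac34\sqrt k|\gamma_z|$, where the first step holds because $k$ is odd. Attach fresh signs to the magnitudes and use contraction again:
\[
2\Pr\{a\|S\|>2t\}\ge\Pr\{\|\gamma\|>8t/(a\sqrt k)\}-2n^de^{-k/2}.
\]
Combining the three estimates proves the lemma. $\Box$

\section{Main Results}

Let $R=\ln q$ for an integer $q\ge2$.\footnote{As in \cite{Merhav08}, other rates are reached with superalphabets. Grouping $k^d$ pixels into one site gives the rate $k^{-d}\ln q$ per pixel, and changes the window radius by a constant factor.} The compressed data form an array $u$ of indices from $[q]=\{1,\ldots,q\}$, one per site. The {\it window} of $u$ at $v$ is $u[v]=(u_{v+w})_{w\in B}$. A {\it decoder of radius $r$} is a family $g=\{g_v\}$ of tables $g_v:[q]^B\to\calY$. It is {\it shift--invariant} if all its tables coincide. An array $x$ on $\Lambda_N$ is coded as follows.
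\begin{itemize}
\item {\it Encoding:} Store an array $u\in[q]^{\Lambda_N^+}$ that attains the ground--state energy
\[
\calE_N(x,g)=\min_u\sum_{v\in\Lambda_N}\rho(x_v,g_v(u[v])).
\]
\item {\it Decoding:} At site $v$, output $y_v(u)=g_v(u[v])$.
\end{itemize}
The rate tends to $R$ as $N\to\infty$. After a translation of $u$ by $(r,\ldots,r)$, the decoder is delayless in raster order. For $d=1$ it is a shift--register trellis decoder, and the tree code corresponds to an unlimited register. The {\it random decoder} is the shift--invariant decoder whose table entries are drawn independently under $Q$.

For an array $X$ with independent entries of law $P$, define
\[
\Delta_P(g)=\limsup_{N\to\infty}N^{-d}\,\bE\,\calE_N(X,g)-D(P,R).
\]

\begin{theorem}
Let $d\ge2$, and consider either the finite case with (\ref{nontrivial}) or the Gaussian case. For all large $r$, every decoder of radius $r$ has $\Delta_P(g)\ge e^{-Cr^\alpha}$, and some shift--invariant decoder of radius $r$ has $\Delta_P(g)\le e^{-cr^\alpha}$. In the finite case, the random decoder meets the upper bound with probability tending to one as $r\to\infty$.
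\end{theorem}

For individual arrays over a finite alphabet, the benchmark is $D^*(R)=\max_{P'}D(P',R)$, the limiting covering radius of unrestricted codes. Define
\[
\Delta^*(g)=\limsup_{N\to\infty}N^{-d}\max_x\calE_N(x,g)-D^*(R),
\]
and let $\Delta^*_r$ be its infimum over all decoders of radius $r$. The relevant symmetry is the following property of the test channel.

\medskip\noindent
{\it Condition (S): The conditional distortion $\sum_yV(y|x)\rho(x,y)$ does not depend on $x$.}

\begin{theorem}
Let $d\ge2$ and let the alphabets be finite. Suppose that $D^*(R)$ is attained by a source $P$ that has full support and satisfies (\ref{nontrivial}). Let $\beta,Q,V$ be associated with $P$. Then, for all large $r$:
\begin{enumerate}
\item[(a)] If (S) holds, then
\[
e^{-Cr^\alpha}\le\Delta_r^*\le e^{-cr^\alpha}.
\]
The random decoder has $\Delta^*(g)\le e^{-cr^\alpha}$ with probability tending to one.
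\item[(b)] If (S) fails, and the vectors $(e^{-\beta\rho(x,y)})_{x\in\calX}$ of the tight letters $y$ are linearly independent, then
\[
cr^{-d}\le\Delta_r^*\le Cr^{-d}\ln r .
\]
\end{enumerate}
\end{theorem}

We make three observations before the proofs. First, under the hypotheses of Theorem 2, $\zeta$ is constant, so that
\begin{equation}\label{flat}
h(x,y)=-\beta[\rho(x,y)-D].
\end{equation}
To see this, note that (\ref{kkt}) implies $I(X;Y)+\KL(P'\|P)\ge\bE\,\imath(X,Y)$ for every pair with $X\sim P'$. The optimal test channel of $P'$ at rate $R$ has distortion at most $D$, so $\KL(P'\|P)\ge\bE_P\ln\zeta-\bE_{P'}\ln\zeta$. The left side is of second order in $P'-P$ and the right side is linear. Since $P$ is an interior point, the right side vanishes identically.

Second, the assumption of \cite{Merhav08} is that the whole law of $\rho(x,Y)$, $Y\sim Q$, is independent of $x$. This implies (S). It also makes $P$ least favorable, because $V$ then has distortion $D$ and mutual information at most $R$ for every source.

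Third, consider binary pixels with $\rho(0,0)=\rho(1,1)=0$, $\rho(0,1)=a>0$ and $\rho(1,0)=b>0$, at a rate in $(0,\ln2)$. The least favorable source has full support and positive distortion, and the matrix $(e^{-\beta\rho(x,y)})$ is invertible. Constancy of $\zeta$ reads $Q(1)(1-e^{-\beta a})=Q(0)(1-e^{-\beta b})$. The two conditional distortions are therefore proportional to $a/(e^{\beta a}-1)$ and $b/(e^{\beta b}-1)$, and (S) holds if and only if $a=b$. These properties pass to superalphabets, where the product source is least favorable and the matrix is a Kronecker power. This is the example announced in the Introduction.

\subsection{The Converse for Memoryless Sources}

Fix a decoder, a cell side $s>4d\,3^{d+1}r$, and an integer $m\ge1$. Let $N=ns$, where $n\to\infty$ through multiples of $m$. Group the cells into $(n/m)^d$ cubic {\it blocks} of $m^d$ cells each. Let $H_u$ be the field of cell sums of $h(X_v,y_v(u))$, and set
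\[
\lambda=3^dRrs^{d-1}>1.
\]
Call a block {\it unstable} if the restriction of $H_u$ to it has norm greater than $3\lambda$, and let $J_u$ be the number of unstable blocks. Write $H$ and $J$ for the values at the array chosen by the encoder. With $\delta_N=N^{-d}\bE\calE_N-D$, eq.\ (\ref{hform}) gives $\bE H(\Lambda_n)=-\beta N^d\delta_N$. We show that a good code has few unstable blocks, and then that avoiding them costs distortion.

\medskip\noindent
{\it Step 1: Unstable blocks are few.}
Consider the sites covered by a set $A$ of cells. Any other site within $\ell_\infty$--distance $r$ of them is within distance $r$ of one of the $|\partial A|$ boundary faces. Each face accounts for at most $(2r+1)(s+2r)^{d-1}\le3^drs^{d-1}$ such sites. So the decoder has at most $q^{s^d|A|}e^{\lambda|\partial A|}$ different outputs on $A$. For each of them, (\ref{kkt}) gives $\bE e^{H_u(A)}\le q^{-s^d|A|}$. Define
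\[
T=\max_{A\subseteq\Lambda_n}\max_u\,[H_u(A)-2\lambda|\partial A|]\ge0.
\]
Then $\bE e^T\le\sum_Ae^{-\lambda|\partial A|}$, and (\ref{contour}) yields $\bE T\le2dn^de^{-\lambda}$.

In each unstable block, choose a set $A$ with $|H(A)|>3\lambda|\partial A|$. Let $A_+$ and $A_-$ be the unions of the chosen sets with positive and with negative sums. Let $L_+$ and $L_-$ be the corresponding totals of their boundary sizes. Applying the definition of $T$ to $A_+$ and to $\Lambda_n\setminus A_-$, we obtain
\[
3\lambda L_+\le T+2\lambda L_+,\qquad
H(\Lambda_n)+3\lambda L_-\le T+2\lambda(L_-+|\partial\Lambda_n|).
\]
Since $J\le\lambda(L_++L_-)$, it follows that
\begin{equation}\label{few}
\bE J\le\beta N^d\delta_N+4dn^de^{-\lambda}+o(N^d).
\end{equation}

\noindent
{\it Step 2: The backward channel creates unstable blocks.}
Fix any reproduction $y$ on a block, and draw the $X_v$ independently from $W(\cdot|y_v)$. We claim that the block is unstable with probability at least
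\begin{equation}\label{pdef}
p=\tfrac18\Pr\{\|\gamma\|>C_1rs^{d/2-1}\}-m^de^{-c_1s^d}.
\end{equation}
Here $\gamma$ lives on $\Lambda_m$, and $c_1,C_1$ do not depend on $y,r,s,m$.

In the finite case, let $h_0=1+\max_{\calX\times\calY}|h|$ and set $h(*,y)=h_0$. Call a letter $y$ {\it idle} if $h(X,y)$ is constant under $W(\cdot|y)$. An idle letter must be tight, and then $\imath(\cdot,y)=0$ and $h(\cdot,y)=-R$. Put $\theta=R/[2(R+h_0)]$. If some cell has fewer than $\theta s^d$ non--idle letters, its sum is at most $-Rs^d/2$. The block is then certainly unstable, because $Rs^d/(4d)>3\lambda$. Otherwise, Lemma \ref{lower} applies with $t=3\lambda$, since one value of $a$ serves the finitely many non--idle letters.

In the Gaussian case, $h(y+\sqrt DZ,y)$ is a quadratic in the standard normal $Z$, with leading coefficient $-(1-D)/2$ for every $y$. It falls in any interval of length $2a$ with probability at most $C\sqrt a$. So Lemma \ref{lower} applies with $\theta=1$ and a small $a$. This proves the claim.

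\medskip\noindent
{\it Step 3: An annealed bound.}
Suppose that $p>0$, and return to the true source. Multiplying $P$ by $e^{\imath}$ gives the restriction of $W$ to $\calX$, and the blocks are independent. So for each fixed $u$,
\[
\bE e^{H_u(\Lambda_n)-J_u}\le q^{-N^d}\,[1-(1-e^{-1})p]^{(n/m)^d}.
\]
Sum over the $q^{N^d+o(N^d)}$ arrays $u$, retain the term chosen by the encoder, and apply Jensen's inequality. The result is
\[
\beta N^d\delta_N+\bE J\ge\tfrac12p\,(n/m)^d-o(N^d).
\]
Together with (\ref{few}), this gives
\begin{equation}\label{master}
2\beta\Delta_P(g)\ge s^{-d}\left[\frac{p}{2m^d}-4de^{-\lambda}\right].
\end{equation}

Now take $s=\kappa r$, with $\kappa$ a large fixed integer, so that $\lambda=3^dR\kappa^{d-1}r^d$.

For $d=2$, let $m=\lceil\exp\{C_2r^{4/3}\}\rceil$. If $C_2$ is large enough, (\ref{dw}) gives $p\to1/8$. Since $\lambda$ is of order $r^2$, the right side of (\ref{master}) is at least $e^{-Cr^{4/3}}$.

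For $d\ge3$, let $m=1$. The first term of (\ref{pdef}) is at least $\exp\{-C_3\kappa^{d-2}r^d\}$, with $C_3$ independent of $\kappa$. For large $\kappa$ it dominates both $e^{-c_1\kappa^dr^d}$ and $e^{-\lambda}$, so the right side of (\ref{master}) is at least $e^{-Cr^d}$.

This proves the lower bound of Theorem 1. The lower bound of Theorem 2(a) follows, since $\Delta^*(g)\ge\Delta_P(g)$ for the least favorable $P$.\footnote{Inequality (\ref{master}) also holds for $d=1$, where $s=r^2$ and $m=1$ give $\Delta_P(g)\ge cr^{-2}$. So the superpolynomial decay requires $d\ge2$. The order $r^{-2}$ is that of the Brunet--Derrida correction for a population of size $e^{\Theta(r)}$, see \cite{BG10}.}

\subsection{The Ground State of the Random Decoder}

Choose the parameters
\[
s=\lfloor r/2\rfloor,\qquad\eta=\frac{R}{8d},\qquad M=\lfloor e^{c_0r^\alpha}\rfloor,\qquad n=M^2,\qquad N=ns.
\]
We take $c_0>0$ so small that Lemma \ref{upper} applies and $(2N)^d\le e^{\eta s^d}$ for large $r$. Two situations are treated together. Either $X$ is memoryless with law $P$, or the hypotheses of Theorem 2(a) hold and $X$ is an arbitrary deterministic array. In both, if $Y_v$ is drawn from $V(\cdot|X_v)$, the variables $h(X_v,Y_v)$ meet the assumptions of Lemma \ref{upper} with fixed constants. In the second situation, their means vanish by (S) and (\ref{flat}).

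Let $\calU$ be the set of $u\in[q]^{\Lambda_N^+}$ for which all the cubes of side $s$ in $\Lambda_N^+$, in arbitrary positions, carry different patterns. For a uniformly drawn $u$, two distinct cubes carry the same pattern with probability $q^{-s^d}$, even if they overlap. Since $(2N)^{2d}q^{-s^d}\to0$, we have $|\calU|\ge\frac12q^{|\Lambda_N^+|}\ge q^{N^d}$. An array in $\calU$ reads $N^d$ different table entries, so its outputs are independent with law $Q$.

\begin{lemma}\label{core}
There is a constant $C_4\ge1$ such that, with $K=C_4rN^{d-1}$, the variable $\Psi=\max_{u\in\calU}H_u(\Lambda_n)$ satisfies $\Pr\{\Psi\ge-K\}\ge e^{-K}$. The probability is over $X$ and the random decoder.
\end{lemma}

\noindent{\it Proof.}
We use a truncated second moment, in the change--of--measure form familiar from branching processes \cite{LPP95}. Call $u\in\calU$ {\it balanced} if $\|H_u\|\le\eta s^d$, and let $\calN$ count the balanced arrays. A balanced array has $|H_u(\Lambda_n)|\le2d\eta sN^{d-1}$, so it suffices to bound $\Pr\{\calN>0\}$ from below.

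For $u^*\in\calU$, let $\bE_{u^*}$ refer to the law with density $q^{N^d}e^{H_{u^*}(\Lambda_n)}$. Under this law, $X$ keeps its distribution, and the entries read by $u^*$ are drawn from $V(\cdot|X_v)$. All other entries remain independent with law $Q$, and are independent of $X$. By Lemma \ref{upper}, $u^*$ is then balanced with probability at least $\frac12$. The Cauchy--Schwarz inequality gives
\begin{align}
\Pr\{\calN>0\}
&=\sum_{u^*\in\calU}q^{-N^d}\,\bE_{u^*}\!\left[\frac{e^{-H_{u^*}(\Lambda_n)}}{\calN}\,;\ u^*\mbox{ balanced}\right]\nonumber\\
&\ge\frac{e^{-2d\eta sN^{d-1}}}{4\max_{u^*}\bE_{u^*}\calN}.\label{second}
\end{align}

Fix $u^*$ and consider any $u\in\calU$. A site $v\in\Lambda_N$ is {\it old} if $u[v]=u^*[v+\tau]$ for some $\tau$ with $v+\tau\in\Lambda_N$. We call $\tau$ its {\it shift}. A cell is old if it contains an old site. Let $F$ be the set of the remaining cells. The outputs of $u$ on $F$ come from distinct entries that $u^*$ does not read. By (\ref{kkt}), $\bE_{u^*}e^{H_u(F)}=q^{-s^d|F|}$. By Markov's inequality, $u$ is therefore balanced with probability at most
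\begin{equation}\label{fresh}
q^{-s^d|F|}e^{\eta s^d|\partial F|}.
\end{equation}

Next we count the arrays with a given $F$. Since $2s-1\le r$, the window at a site contains the cell of that site and all adjacent cells. Take two old sites in the same cell or in adjacent cells. Their windows contain a common cell, and the pattern of $u$ on that cell occurs only once in $u^*$. So their shifts agree. Each connected component of old cells thus has a single shift, with at most $(2N)^d$ possible values. There are at most $|\partial F|+1$ components, because each one borders on $F$ unless $F$ is empty.

The shifts determine $u$ on all old cells, and also on the cells of $F$ that have an old neighbor. There are at least $(|\partial F|-2dn^{d-1})/(2d)$ cells of the latter kind. Allowing for the margin $\Lambda_N^+\setminus\Lambda_N$, the number of arrays with the given $F$ is at most
\[
(2N)^{d(|\partial F|+1)}\,q^{s^d|F|-s^d|\partial F|/(2d)}\,e^{CrN^{d-1}}.
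\]
Multiply this by (\ref{fresh}). The volume terms cancel. Using $R/(2d)=4\eta$, $(2N)^d\le e^{\eta s^d}$ and (\ref{contour}), we get
\[
\bE_{u^*}\calN\le e^{CrN^{d-1}}\sum_{F\subseteq\Lambda_n}e^{-2\eta s^d|\partial F|}\le e^{CrN^{d-1}+2d}.
\]
Substituting in (\ref{second}) proves the lemma. $\Box$

\medskip
The cost $K$ is of the order of the surface of the box, and concentration of measure overcomes it. Put $\varepsilon=\sqrt{r/N}$, so that $K=C_4\varepsilon^2N^d$.

In the finite case, regard the source letters and the table entries as independent coordinates. An array $u\in\calU$ that witnesses $\Psi\ge-K$ involves $2N^d$ coordinates, and each of them enters one term of $H_u(\Lambda_n)$. To reach $\Psi\le-K-t$, at least $t/(2h_0)$ of these coordinates must be changed. Talagrand's inequality with $t=8h_0\sqrt{KN^d}$ gives $\Pr\{\Psi\ge-K\}\Pr\{\Psi\le-K-t\}\le e^{-2K}$. By Lemma \ref{core},
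\begin{equation}\label{tail}
\Pr\{\Psi\le-C\varepsilon N^d\}\le e^{-K}.
\end{equation}

To pass from a box of side $\ell$ to arbitrarily large arrays, repeat the box with period $\ell+2r$ in every direction. The copies read disjoint sets of indices, so they can be encoded separately. The corridors between them occupy a fraction of at most $2dr/\ell$ of the sites. We refer to this step as {\it tiling}.

\medskip\noindent
{\it Upper bound of Theorem 1, finite case.}
By (\ref{tail}) and Markov's inequality, with probability at least $1-e^{-K/2}$ the table satisfies $\Pr\{\Psi\le-C\varepsilon N^d\,|\,g\}\le e^{-K/2}$. Since $h$ is bounded, (\ref{hform}) then gives $\bE\calE_N(X,g)\le N^d(D+C\varepsilon)$. Tiling with $\ell=N$ yields $\Delta_P(g)\le C\varepsilon\le e^{-cr^\alpha}$.

\medskip\noindent
{\it Upper bound of Theorem 1, Gaussian case.}
Choose a table with $\Pr\{\Psi\ge-K\,|\,g\}\ge e^{-K}$. On this event, $\calE_N\le D(|X|^2+2K)$, where $|\cdot|$ is the Euclidean norm. Both $|X|$ and $\sqrt{\calE_N}$ are 1--Lipschitz in $X$. So each of the events $|X|>N^{d/2}+2\sqrt K$ and $\sqrt{\calE_N}<\bE\sqrt{\calE_N}-2\sqrt K$ has probability at most $e^{-2K}$. Some point with $\Psi\ge-K$ avoids both, whence $\bE\sqrt{\calE_N}\le\sqrt{DN^d}+C\sqrt K$. As $\Var\sqrt{\calE_N}\le1$, we get $\bE\calE_N\le N^d(D+C\varepsilon)$.

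Now clip the table to $[-r^d,r^d]$. This adds at most $4\bE[X_v^2;|X_v|>r^d]$ per site, and tiling adds at most $Cr^{2d+1}/N$. The total excess is again at most $e^{-cr^\alpha}$.

\medskip\noindent
{\it Upper bound of Theorem 2(a).}
The bound (\ref{tail}) is too weak for a union over all arrays on $\Lambda_N$. We apply it only to arrays with period $M$ in every direction. Their number is $|\calX|^{M^d}$, and $M^d\le N^{d-1}$ because $d\ge2$. Hence $|\calX|^{M^d}e^{-K}\to0$. By (\ref{flat}), with probability tending to one, all these periodic arrays satisfy $\calE_N(x,g)\le N^d(D+C\varepsilon)$.

For a periodic array, shift invariance gives $\calE_N(x,g)\ge(N/M)^d\calE_M(x,g)$. Every array on $\Lambda_M$ has a periodic extension, and therefore
\[
\max_x\calE_M(x,g)\le M^d(D+C\varepsilon).
\]
Tiling with $\ell=M$ gives $\Delta^*(g)\le C\varepsilon+Cr/M\le e^{-cr^\alpha}$. This completes the proofs of Theorem 1 and Theorem 2(a).

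\subsection{Individual Arrays Without Symmetry}

{\it Upper bound of Theorem 2(b).}
Partition $\mathbb{Z}^d$ into cubes of side $r$, and use a block code of length $L=r^d$ in each. Such a decoder has radius $r$. For each type $P'$, take an optimal test channel at rate $R-\delta$, with $\delta=C(\ln L)/L$, and round it to a joint type. Rounding changes the distortion by $O(1/L)$ and the mutual information $I$ by $O((\ln L)/L)$. By the type covering argument \cite{CK11}, $L^{O(1)}e^{LI}$ words cover the type class with this joint type. For large $C$, the union over all types has at most $q^L$ words. Finally, convexity gives $D(P',R-\delta)\le D^*(R)+\delta\max\rho/R$. This proves the upper bound.

\medskip\noindent
{\it Lower bound of Theorem 2(b).}
Suppose, to the contrary, that $\Delta^*(g)=o(r^{-d})$ along a sequence of decoders with $r\to\infty$. We show that near--optimality for $P$ forces the local output statistics to fluctuate like those of independent letters. Such a decoder cannot also serve a slightly perturbed source.

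Let $\mu(x)=\sum_yV(y|x)h(x,y)$. Then $\bE_P\mu=0$. Moreover, $\sigma^2=\bE_P\mu^2$ is positive, by (\ref{flat}) and the failure of (S). Since $\bE_\pi[\mu h]=\sigma^2$, we can fix a small $a>0$ such that
\[
\psi(x,y)=\mu(x)-ah(x,y)\qquad\mbox{has}\qquad0<\sigma_\psi^2:=\Var_\pi\psi<\sigma^2.
\]
Fix an integer $\kappa$ with
\begin{equation}\label{kappa}
(1+2/\kappa)^d<\sigma^2/\sigma_\psi^2,
\end{equation}
and put $\ell=\kappa r$ and $L=\ell^d$. We use the two sources $P_0=P$ and $P_1=(1+\mu/\sqrt L)P$. Note that $\KL(P_1\|P)=(1+o(1))\sigma^2/(2L)$. For each $r$, take $N$ so large that $r/N=o(1/L)$ and $N^{-d}\max_x\calE_N\le D+o(1/L)$.

\medskip\noindent
{\it Step 1: Entropy bounds.}
Let $\mathbb{P}_i$ be the law of $(U,X)$ when $X$ is memoryless with law $P_i$ and $U$ is chosen by the encoder. Let $\nu$ be the law under which $U$ is uniform and the $X_v$ are drawn independently from $W(\cdot|Y_v)$, where $Y_v=y_v(U)$. Write $e_i$ for the mean of $N^{-d}\sum_vh(X_v,Y_v)$ under $\mathbb{P}_i$. Direct substitution gives
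\[
N^{-d}\,\KL(\mathbb{P}_i\|\nu)=\KL(P_i\|P)-e_i+o(1/L).
\]
By (\ref{flat}), $e_i\ge-o(1/L)$. The left side is nonnegative, so also $|e_1|=O(1/L)$.

Let $\bar{\mathbb{P}}_i$ and $\bar\nu$ be the corresponding laws of $(X,Y)$ on a uniformly chosen translate $S$ of $\Lambda_\ell$ inside $\Lambda_N$. The translates fall into $(\ell+2r)^d$ classes, within each of which the sets $S^+$ are disjoint. Under $\nu$, the boxes of one class are independent. Relative entropy is superadditive with respect to a product measure, and it is jointly convex. Hence
\[
\KL(\bar{\mathbb{P}}_i\|\bar\nu)\le\frac{(\ell+2r)^d}{(N-\ell+1)^d}\,\KL(\mathbb{P}_i\|\nu),
\]
and so
\begin{equation}\label{budget}
\KL(\bar{\mathbb{P}}_0\|\bar\nu)\to0,\qquad
\limsup\KL(\bar{\mathbb{P}}_1\|\bar\nu)\le(1+2/\kappa)^d\,\frac{\sigma^2}{2}.
\end{equation}
For a function $f$ on $\calX\times\calY$, put $Z_f=L^{-1/2}\sum_{v\in S}f(X_v,Y_v)$, with $f(*,y)=0$. Under $\bar{\mathbb{P}}_1$, the mean of $Z_\mu$ is $\sigma^2$, and the mean of $Z_h$ is $\sqrt L\,[e_1+O(\ell/N)]\to0$. Thus the mean of $Z_\psi$ tends to $\sigma^2$.

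\medskip\noindent
{\it Step 2: Under $\bar\nu$, $Z_\psi$ converges in law to $N(0,\sigma_\psi^2)$.}
By (\ref{budget}) and Pinsker's inequality, the law of $X$ under $\bar\nu$ is within $o(1)$ of $P^L$ in total variation. In particular, the symbol $*$ appears with vanishing probability. A non--tight letter produces $*$ with probability bounded away from zero, so all the $Y_v$ are tight with probability tending to one.

Let $\hat Q$ be the empirical distribution of $Y$. By the conditional law of large numbers, the empirical distribution of $X$ differs from $\hat QW$ by $o(1)$ in probability. It also tends to $P=QW$. The rank assumption says that the vectors $W(\cdot|y)$ of the tight letters are linearly independent. Hence $\hat Q\to Q$ in probability.

Put $\bar\psi(y)=\sum_xW(x|y)\psi(x,y)$. The rank assumption also provides a function $f$ of $x$ alone such that
\[
\sum_xW(x|y)f(x)=\bar\psi(y)\qquad\mbox{for all tight }y.
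\]
In particular, $\bE_Pf=\bE_\pi\psi=0$. Given $Y$ with all letters tight, each of $Z_\psi-Z_{\bar\psi}$ and $Z_f-Z_{\bar\psi}$ is a normalized sum of bounded, independent, zero--mean terms. Since $\hat Q\to Q$, the central limit theorem gives, for each real $t$,
\begin{align*}
\bE_{\bar\nu}e^{itZ_\psi}&=e^{-t^2\bE_\pi\Var(\psi|Y)/2}\;\bE_{\bar\nu}e^{itZ_{\bar\psi}}+o(1),\\
\bE_{\bar\nu}e^{itZ_f}&=e^{-t^2\bE_\pi\Var(f|Y)/2}\;\bE_{\bar\nu}e^{itZ_{\bar\psi}}+o(1).
\end{align*}
The variable $Z_f$ depends only on $X$, so the left side of the second line tends to $e^{-t^2\Var_Pf/2}$. By the law of total variance, $\bE_{\bar\nu}e^{itZ_{\bar\psi}}\to e^{-t^2\Var_Q\bar\psi/2}$. The first line then tends to $e^{-t^2\sigma_\psi^2/2}$, as claimed.

\medskip\noindent
{\it Step 3: Under $\bar{\mathbb{P}}_1$, the second moment of $Z_\psi$ is bounded.}
Write $\psi=f+\chi$. The second moment of $Z_f$ is bounded, because $X$ is memoryless with law $P_1$ and $\bE_{P_1}f=O(L^{-1/2})$. For $\chi$ we have
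\[
\sum_{x\in\calX}W(x|y)e^{t\chi(x,y)}\le e^{Ct^2}\qquad\mbox{for all $y$ and all real $t$.}
\]
For tight $y$, this is Hoeffding's lemma. For other $y$, the sum is below one near $t=0$, and elsewhere the boundedness of $\chi$ suffices. It follows that $\bE_{\bar\nu}[e^{cZ_\chi^2};\mbox{ no $*$ appears}]\le2$ for a small $c$. Under $\bar{\mathbb{P}}_1$ the symbol $*$ never appears. So the variational formula for relative entropy bounds the $\bar{\mathbb{P}}_1$--mean of $cZ_\chi^2$ by $\KL(\bar{\mathbb{P}}_1\|\bar\nu)+\ln2$, which is bounded by (\ref{budget}).

\medskip
By Steps 1 and 3, along a subsequence, the law of $Z_\psi$ under $\bar{\mathbb{P}}_1$ converges weakly to a law $\cal L$ with mean $\sigma^2$. By Step 2, data processing, and the lower semicontinuity of relative entropy, we have along this subsequence
\[
\liminf\KL(\bar{\mathbb{P}}_1\|\bar\nu)\ge\KL({\cal L}\,\|\,N(0,\sigma_\psi^2))\ge\frac{\sigma^4}{2\sigma_\psi^2}.
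\]
In view of (\ref{kappa}), this contradicts (\ref{budget}). Therefore $\liminf_{r\to\infty}r^d\Delta_r^*>0$, which completes the proof of Theorem 2.

\section{Conclusion}

In two or more dimensions, the redundancy of a window decoder for the memoryless sources considered here is set by the stability of a magnet in a random field, and it decays faster than any power of the radius. For $d\ge3$, it is a negative power of the size of the decoding table. Under the assumptions of Theorem 2, this behavior extends to all individual arrays exactly when the test channel equalizes the conditional distortions. In this sense, a weak form of the symmetry used for tree codes in \cite{Merhav08} is both necessary and sufficient.

We have not determined the constants in the exponents. For $d=2$, the recent analysis of the white--noise isoperimetric problem in \cite{COP26} may be relevant to that question. The logarithmic factor in Theorem 2(b) is also open, as are the cases where the support or the rank assumption fails. Finally, our results concern the locality of the decoder. They do not provide an efficient encoder.

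\end{document}
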